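\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{framed}

\newcommand{\SR}{\ensuremath{\mathcal{SROIQ}}}
\newcommand{\SRs}{\ensuremath{\mathcal{SROIQ}^\sigma}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pin}{\mathit{in}}
\newcommand{\pout}{\mathit{out}}
\newcommand{\val}{\mathit{val}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{\SRs{} is exponentially more succinct than \SR{}, already with one substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The logic \SRs{} adds to \SR{} explicit substitutions, which insert or delete
instances of concepts and roles. They can always be eliminated. We determine how
large the result must be when it is a logically equivalent concept, written
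without sharing or auxiliary definitions. Inserting one edge, or deleting one
edge, can turn an \ALC{} concept of size $n$ into a property whose shortest \SR{}
definition has size $2^{\Omega(n)}$. With arbitrarily many substitutions, the
worst case is $2^{\Theta(n\log n)}$. The lower bounds use no complexity
assumption, hold over finite interpretations, and apply to updated ABoxes, for
which the known lower bound was conditional. Finally, eight insertions force size
$2^{\Omega(\sqrt n)}$ even if \SR{} is extended by arbitrary constructors that
treat disconnected parts of an interpretation separately.
\end{abstract}

\section{Introduction}\label{sec:intro}

To verify a program that modifies a graph, one has to say, before an action, what
will hold after it. Brenas, Echahed and Strecker \cite{BES14} do this by adding
explicit substitutions to the Description Logic (DL) \SR{} \cite{HKS06}. They
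prove the resulting logic \SRs{} decidable by rewriting the substitutions away.
Closure under substitutions is also the basis of later calculi for graph
rewriting \cite{BES18}, and similar transformations are used for graph databases
and SHACL \cite{ACOS14,AKOPS25}.

The rules for an edge substitution copy the concept below a quantifier, so their
output can be exponential in the role depth. We ask whether a better translation
could avoid this.

The closest earlier work is that of Liu, Lutz, Mili\v{c}i\'c and Wolter on ABox
updates \cite{LLMW06,LLMW11}. Their updated ABoxes are exponential in the role
depth and in the size of the update. They show that a blow-up in the size of the
ABox and the update together is unavoidable unless all of \textsc{PTime} can be
efficiently parallelized, and that auxiliary symbols remove it. We know of no
earlier superpolynomial lower bound for this problem that is unconditional, or
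that holds for a fixed update.

We prove an exponential lower bound with both properties. The update changes one
edge, the original concept uses only $\sqcap$, $\exists$ and $\forall$ over five
names, and the translation may use all of \SR. With many substitutions the blow-up
becomes $2^{\Theta(n\log n)}$. A bound of $2^{\Omega(\sqrt n)}$ survives the
addition of any local concept constructors. The lower bounds concern equivalent
concepts written as trees, with no background axioms.

Unconditional succinctness gaps are known for other operators, such as public
announcements and unions of modalities \cite{Lutz06,FHIK13} and bi-implication
\cite{BKS24,Pfau26}. Those operators act throughout a structure. An edge
substitution affects two elements, both of which \SR{} can name and inspect from
anywhere. Our proof borrows several ideas. The hard property is a form of pointer
chasing \cite{NW93}, and iterating an oracle is a known way to force sequential
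computation \cite{ACN07}. Local bit flips that hide information from a logic go
back to Cai, F\"urer and Immerman \cite{CFI92}. In a related spirit, Uezato and
Nakamura \cite{UN26} use redundant witnesses to limit what one quantifier can
detect.

Sections~\ref{sec:syntax} and~\ref{sec:interp} recall the syntax and the
semantics, and introduce the concepts and interpretations used for the lower
bounds. Section~\ref{sec:size} proves the results. Section~\ref{sec:example} works
through a small case and Sect.~\ref{sec:conclusion} discusses other logics. The
longer verifications are in the appendix.

\section{Syntax}\label{sec:syntax}

A signature provides concept names, nominals, individuals and role names, among
them the universal role $U$. A role is a role name $R$ or its inverse $R^-$. As in
\cite{BES14}, each individual $i$ has an associated nominal $o_i$.

\begin{definition}[Concepts]
The \SR{} concepts are given by
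\begin{align*}
C ::={} & \bot \mid A \mid o \mid \neg C \mid C\sqcap C \mid C\sqcup C \mid
\exists\rho.C \mid \forall\rho.C \mid{}\\
& (\geq t\;\rho\;C) \mid (< t\;\rho\;C) \mid \exists\rho.\mathit{Self},
\end{align*}
where $A$ is a concept name, $o$ a nominal, $\rho$ a role and $t$ a natural
number. In the presence of role axioms, roles in number restrictions must be
simple \cite{HKS06}. We write $\top$ for $\neg\bot$.

A \textbf{substitution} has the form $[A:=A\pm i]$ or $[R:=R\pm(i,j)]$, with $R$ a
role name other than $U$. The logic \SRs{} also has the constructor $C\sigma$,
where $\sigma$ is a substitution.
\end{definition}

\begin{definition}[Size; Role depth]
The \textbf{size} of a concept is the number of nodes of its syntax tree. A
substitution is one node, and so is a quantifier together with its role and its
number. The \textbf{role depth} is the nesting depth of quantifiers.
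\end{definition}

All lower bounds use one family of concepts, over concept names $A,B$ and role
names $R,S,T$.

\begin{definition}[The concepts $F_d$]
Let
\[
C_0=B,\qquad C_{h+1}=\forall T.\exists S.\exists R.\exists S.(A\sqcap C_h),\qquad
F_d=\exists S.(A\sqcap C_d).
\]
The concept $F_d$ has size $6d+4$ and role depth $4d+1$.
\end{definition}

\section{Interpretations and models}\label{sec:interp}

Interpretations $\I$ and extensions $C^\I$ are the usual ones, with
$o_i^\I=\{i^\I\}$. For a sequence $\theta$ of substitutions, $\I^\theta$ is the
result of performing the corresponding insertions and deletions in $\I$, and
$(C\sigma)^\I=C^{\I^\sigma}$. Two concepts are \textbf{equivalent} if they have the
same extension in all interpretations. They are \textbf{finitely equivalent} if
they have the same extension in all finite ones.

We now build interpretations in which $F_d$ follows a path chosen jointly by $m$
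players. Fix integers $m,d,M\geq 1$.

\begin{definition}[Oracle]
Let $\Lambda=\{0,1\}^m$ be the set of \textbf{letters}, and let $W$ be the set of
words over $\Lambda$ of length at most $d$. An \textbf{oracle} is a map
$X:W\to\Lambda$. For a player $a\in\{1,\dots,m\}$, we write $X_a(w)$ for the $a$-th
bit of $X(w)$. The \textbf{path} of $X$ is given by $u_0=\epsilon$ and
$u_{h+1}=u_hX(u_h)$ for $h<d$. Its \textbf{value} is $\val(X)=X_1(u_d)$.
\end{definition}

\begin{definition}[Domain; Address]
A \textbf{tag} is a bit vector $\alpha$ indexed by $\Lambda\cup\{*,\dagger\}$. The
zero tag is written $\zero$. For all players $a$, words $w\in W$, bits $b$, letters
$c$ and tags $\alpha$, the domain contains the following elements, in four layers.
\begin{center}
\begin{tabular}{c@{\qquad}l@{\qquad}l}
layer & element & address\\\hline
$L_0$ & $p(a,w,b,\alpha)$ & $(a,w)$ if $\alpha=\zero$\\
$L_1$ & $q(a,w,\alpha)$ & $(a,w)$ if $\alpha=\zero$\\
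$L_2$ & $r(a,w,\alpha)$ & $(a,w)$ if $\alpha=\zero$\\
$L_3$ & $e(a,w,c,\alpha)$ & $(a,wc)$ if $\alpha_c=0$
\end{tabular}
\end{center}
An element that fails the condition has no address. Each of these elements comes in
$M$ copies, which have the same address, concept names and neighbours. Its name
stands for all of its copies.

The domain also contains one copy of each \textbf{port} $\pout(a,b)$ and
$\pin(a,a',b)$, for players $a,a'$ and bits $b$. An element belongs to the player
given by its first index, and $L_k^a$ is the part of $L_k$ that belongs to $a$. The
\textbf{front} of $a$ consists of $L_0^a$, $L_1^a$ and the $\pout$ ports of $a$. The
\textbf{back} of $a$ consists of $L_2^a$, $L_3^a$ and the $\pin$ ports of $a$.
\end{definition}

\begin{definition}[The interpretations $\I_X$]
Let $H$ be a set of pairs, each made of an $\pin$ port and an $\pout$ port. The
interpretation $\I_X$ is defined as follows.
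\begin{itemize}
\item $S$ consists of all edges of the forms
\begin{align*}
q(a,w,\alpha)&\to p(a,w,b,\alpha), & \pout(a,b)&\to p(a,w,b,\alpha),\\
e(a,w,c,\alpha)&\to r(a,w,\alpha), & e(a,w,c,\alpha)&\to \pin(a,a',1-c_{a'}).
\end{align*}
\item $R$ consists of $H$ and, for each $a$, of the pairs in $L_2^a\times L_1^a$
whose two elements do not share an address.
\item $T$ consists, for each $a$, of the pairs in $L_0^a\times L_3^a$ whose two
elements do not share an address.
\item $A$ consists of the elements $p(a,w,b,\alpha)$ with
$b=X_a(w)\oplus\alpha_\dagger$.
\item $B$ consists of the elements $p(a,\epsilon,b,\zero)$.
\end{itemize}
Other concept names, and other role names except $U$, are empty. Individuals and
nominals denote ports where we say so. Each other one that occurs in the concepts
at hand denotes its own additional isolated element.
\end{definition}

Only $A$ depends on $X$. Every $S$-edge stays within one front or one back.

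Let $H^*$ be the set of all pairs $(\pin(a,a',b),\pout(a',b))$. We use three choices
of $H$. Each comes with a sequence $\theta$ of substitutions that turns $H$ into
$H^*$, the individuals of $\theta$ denoting the ports concerned.
\begin{description}
\item[Setting I.] $m=1$, and $H$ is $H^*$ without the pair
$(\pin(1,1,1),\pout(1,1))$. The substitution $\theta$ inserts this pair into $R$.
\item[Setting II.] $m=1$, and $H$ is $H^*$ with the additional pair
$(\pin(1,1,1),\pout(1,0))$. The substitution $\theta$ deletes this pair from $R$.
\item[Setting III.] $m\geq2$ and $H=\emptyset$. The sequence $\theta$ inserts the
$2m^2$ pairs of $H^*$ into $R$.
\end{description}
In each setting, before $\theta$ is performed,
\begin{equation}\label{eq:chain}
\text{the $R$-successor sets of the $\pin$ ports form a chain under inclusion.}
\end{equation}

\section{The size of \SR{} equivalents of \SRs{} concepts}\label{sec:size}

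Every \SRs{} concept has an equivalent \SR{} concept \cite{BES14}. The next two
theorems say how large it has to be.

\begin{theorem}\label{th:one}
Let $i,j$ be distinct individuals, let $\sigma$ be $[R:=R+(i,j)]$ or
$[R:=R-(i,j)]$, and let $d\geq1$. Every \SR{} concept that is finitely equivalent
to $F_d\sigma$ contains at least $(4/3)^d$ occurrences of $B$.
\end{theorem}

\begin{theorem}\label{th:many}
\begin{enumerate}
\item For every integer $K\geq10$ there is a sequence $\theta$ of $8K^2$ edge
insertions such that, for all $d\geq1$, every \SR{} concept finitely equivalent to
$F_d\theta$ contains at least $(K/2)^d$ occurrences of $B$.
\item Every \SRs{} concept of size $n$ and role depth $d$ with $k$ substitutions
has an equivalent \SR{} concept of size at most $n\,(k+2)^{O(d+1)}$.
\end{enumerate}
Hence, for \SRs{} concepts of size at most $n$, the worst-case size of a smallest
equivalent \SR{} concept is $2^{\Theta(n\log n)}$.
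\end{theorem}

The lower bounds rest on the following picture. A quantifier over $R$ or $T$ can
carry only one address per player from one layer to the next. To extend an address
by the right letter, a concept must also bring the answer of the oracle from a
front to a back. The edges of $H^*$ do this. Without them, the concept must guess
the letter or obtain it from a second subconcept that has reached the same address.
An adversary makes a constant fraction of the guesses fail at each step.

A concept $E$ \textbf{computes} $\val$ if, for every oracle $X$, we have
$\pout(1,1)\in E^{\I_X}$ exactly when $\val(X)=1$.

\begin{lemma}\label{lem:eval}
In each setting and for every $M$, the concept $F_d\theta$ computes $\val$.
\end{lemma}
\begin{proof} See the appendix. \qed\end{proof}

\subsection{Gates and addresses}

Fix a setting and a \SR{} concept $E$. Let $M\geq1$ be at least every number in $E$,
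and assume that $E$ computes $\val$. Let $o$ be a fresh nominal denoting
$\pout(1,1)$, and put $E'=\exists U.(o\sqcap E)$.

We normalize $E'$. Using negation, write every quantifier as $(\geq t\;\rho\;D)$,
and write $U$ for $U^-$. Restrictions with $t=0$, restrictions on empty roles and
$\mathit{Self}$ concepts have a constant truth value in the $\I_X$, so we replace
them by $\top$ or $\bot$. No occurrence of $B$ is added.

\begin{definition}[Gate]
A \textbf{gate} is an occurrence in $E'$ of $B$, or of a restriction
$(\geq t\;\rho\;D)$ with $\rho\in\{R,R^-,T,T^-,U\}$. Its \textbf{type} is $B$ or
$\rho$, and $D$ is its \textbf{argument}. Its \textbf{children} are the maximal
gates in $D$. The gates form a tree with root $E'$, and the subtree of a gate
includes that gate.
\end{definition}

The argument of a gate is built from its children, from $\bot$, from nominals and
from concept names other than $B$, using Boolean connectives and restrictions on
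$S$ and $S^-$. The extension of a gate of type $U$ is empty or the whole domain.
The other restrictions read one layer and write another:
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
type & $R$ & $R^-$ & $T$ & $T^-$\\\hline
reads & $L_1$ & $L_2$ & $L_3$ & $L_0$\\
writes & $L_2$ & $L_1$ & $L_0$ & $L_3$
\end{tabular}
\end{center}

Let $g=(\geq t\;\rho\;D)$ read $L_k$ and write $L_l$. Outside $L_l$, only ports can
satisfy $g$. Permuting the copies of an element is an automorphism of $\I_X$, and
$1\leq t\leq M$. So an element of $L_l$ satisfies $g$ exactly when it has some
$\rho$-successor in $D$. Writing $Z=D^{\I_X}\cap L_k^a$, we get
\begin{equation}\label{eq:filter}
g^{\I_X}\cap L_l^a=
\begin{cases}
\emptyset & \text{if } Z=\emptyset,\\
L_l^a\setminus[z] & \text{if } \emptyset\neq Z\subseteq[z] \text{ for an address } z,\\
L_l^a & \text{otherwise,}
\end{cases}
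\end{equation}
where $[z]$ is the set of elements with address $z$.

\begin{definition}[Holding and creating an address]
Such a gate $g$ \textbf{holds} $z=(a,w)$ under $X$ if $[z]$ meets $L_l^a$ and
$g^{\I_X}\cap L_l^a=L_l^a\setminus[z]$. A gate of type $T$ \textbf{creates} $(a,wc)$
under $X$ if it holds $(a,wc)$ and has a child of type $R$ that holds $(a,w)$. A
gate of type $B$ holds and creates $(a,\epsilon)$ for every $a$. Gates of type $U$
hold nothing.
\end{definition}

The addresses that a gate holds are determined by its extension, and there is at
most one for each player. If a restriction holds $z$, then
$\emptyset\neq Z\subseteq[z]$ by \eqref{eq:filter}. The tags ensure that an address
can only be obtained letter by letter.

\begin{lemma}\label{lem:trace}
Suppose that $g$ holds $(a,w)$ under $X$. Then some descending path, possibly
empty, leads from $g$ to a gate that creates $(a,w)$ under $X$, without ever
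stepping from a gate of type $T$ to a child of type $R$. Moreover, for each prefix
$u$ of $w$, the subtree of $g$ contains a gate that creates $(a,u)$ under $X$.
\end{lemma}
\begin{proof} See the appendix. \qed\end{proof}

\subsection{Fixing the path one letter at a time}

For $u\in W$, let $\X_u$ be the set of oracles $X$ such that
\begin{itemize}
\item $X(w)=c$ whenever $wc$ is a prefix of $u$, and
\item $X(w)$ is the zero letter whenever neither of $u,w$ is a prefix of the other.
\end{itemize}
The path of such an oracle passes through $u$. Its values at $u$ and at the
extensions of $u$ are arbitrary. Note that $\X_{uc}\subseteq\X_u$.

\begin{definition}[Active gate]
Let $\Gamma_u$ be the set of gates that create $(a,u)$ for some player $a$ under
some $X\in\X_u$. A gate is \textbf{$u$-active} if its subtree meets $\Gamma_u$. It is
\textbf{$u$-branching} if it has at least two $u$-active children. An element of
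$\Gamma_u$ is \textbf{minimal} if none of its proper descendants is in $\Gamma_u$.
Let $\gamma_u=|\Gamma_u|$, and let $\lambda_u$ be the number of minimal elements.
\end{definition}

The $u$-active gates form a tree whose leaves are the minimal elements of
$\Gamma_u$. Hence at most $\lambda_u$ gates are $u$-branching.

\begin{lemma}\label{lem:inactive}
A gate that is not $u$-active has the same extension under all $X\in\X_u$.
\end{lemma}
\begin{proof} See the appendix. \qed\end{proof}

Let $n_B$ be the number of gates of type $B$. These gates make up $\Gamma_\epsilon$.
If $|u|=d$, then $\val(X)=X_1(u)$ is not constant on $\X_u$, so the root is
$u$-active by Lemma~\ref{lem:inactive}. Therefore
\begin{equation}\label{eq:ends}
\gamma_\epsilon=\lambda_\epsilon=n_B,\qquad\text{and}\qquad
\gamma_u\geq\lambda_u\geq1\quad\text{whenever }|u|=d.
\end{equation}
We shall find a path along which a combination of $\gamma_u$ and $\lambda_u$
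decreases geometrically. For $|u|<d$, put $N_u=\bigcup_{c\in\Lambda}\Gamma_{uc}$.

\begin{lemma}\label{lem:next}
Every gate of $N_u$ is $u$-active, and $|N_u|\leq\gamma_u$.
\end{lemma}
\begin{proof}
Let $g\in\Gamma_{uc}$. Under some $X\in\X_{uc}\subseteq\X_u$, a child of $g$ of type
$R$ holds an address $(a,u)$. Lemma~\ref{lem:trace} gives a path from this child
down to some $v\in\Gamma_u$, so $g$ is $u$-active. Walking upwards from $v$, the
first step from a gate of type $R$ to a parent of type $T$ is the one that ends in
$g$. Thus $v$ determines $g$. \qed
\end{proof}

\begin{lemma}\label{lem:forced}
A gate of $N_u$ that is not $u$-branching belongs to $\Gamma_{uc}$ for at most $m$
letters $c$.
\end{lemma}
\begin{proof}
Suppose that such a gate $g$ creates $(a,uc)$ under $X$ and $(a,uc')$ under $X'$,
where $X,X'\in\X_u$. It is enough to show that $c=c'$.

Under each of the two oracles, some child of type $R$ holds $(a,u)$. This child is
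$u$-active by Lemma~\ref{lem:trace}. So both times it is the same child $v$, the
only $u$-active one. By Lemma~\ref{lem:inactive}, each other child has the same
extension under $X$ and $X'$.

The two extensions of $v$ agree on $L_2^a$, since $v$ holds $(a,u)$ in both cases.
On the $\pin$ ports, each of them is upward closed in the order given by
\eqref{eq:chain}. Hence, on the back of $a$, one of them contains the other.

Let $D$ be the argument of $g$. No $S$-edge enters or leaves the back of $a$, and
$A$ does not meet it. So the extension of $D$ on this back is a function,
independent of the oracle, of the extensions of the children on it. The function is
monotone or antitone in $v$, because $v$ is a single occurrence in $D$. It follows
that one of the sets $D^{\I_X}\cap L_3^a$ and $D^{\I_{X'}}\cap L_3^a$ contains the
other. They are nonempty subsets of $[(a,uc)]$ and $[(a,uc')]$ respectively, so
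$c=c'$. \qed
\end{proof}

\begin{lemma}\label{lem:countone}
In Settings I and II, $n_B\geq(4/3)^d$.
\end{lemma}
\begin{proof}
Let $|u|<d$. Let $\beta\leq\lambda_u$ be the number of $u$-branching gates in $N_u$.
By Lemmas~\ref{lem:next} and~\ref{lem:forced}, $N_u$ has at most $\gamma_u-\beta$
other gates, and each of these lies in only one of $\Gamma_{u0}$ and $\Gamma_{u1}$.
Choose $c$ so that the number $y$ of them in $\Gamma_{uc}$ satisfies
$y\leq(\gamma_u-\beta)/2$. Then $\gamma_{uc}\leq\beta+y$.

The minimal elements of $\Gamma_{uc}$ have pairwise disjoint subtrees. Each subtree
contains a minimal element of $\Gamma_u$, and contains at least two if its root is
$u$-branching. At most $y$ of the roots are not $u$-branching, so
$2\lambda_{uc}-y\leq\lambda_u$. Altogether,
\[
\gamma_{uc}+\lambda_{uc}\leq\beta+\frac{3y}2+\frac{\lambda_u}2
\leq\frac{3\gamma_u}4+\frac\beta4+\frac{\lambda_u}2
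\leq\frac34(\gamma_u+\lambda_u).
\]
Choosing $d$ letters in this way and using \eqref{eq:ends} gives
$2\leq(3/4)^d\cdot2n_B$. \qed
\end{proof}

With many players, two active children no longer suffice to learn a letter.

\begin{lemma}\label{lem:light}
In Setting III, let $g\in N_u$ have fewer than $K$ minimal elements of $\Gamma_u$ in
its subtree. Then $g$ is a minimal element of $\Gamma_{uc}$ for at most $m2^K$
letters $c$.
\end{lemma}
\begin{proof}
Let $X^c$ be the oracle in $\X_{uc}$ that is zero at $uc$ and at all its extensions.
Suppose that $g$ is minimal in $\Gamma_{uc}$. Its children are not $uc$-active, so
their extensions are constant on $\X_{uc}$. The gate $g$ has type $T$ and reads only
backs, so its own extension is determined by those of its children. Hence $g$
creates $(a,uc)$, for some $a$, under the particular oracle $X^c$.

Now fix $a$ and let $c$ range over $\Lambda$. Since $H=\emptyset$, no $R$-, $S$- or
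$T$-edge joins elements of different players. So the extension of $g$ on the
elements of $a$ is determined by $X^c_a$ and by the truth values of the maximal
gates of type $U$ below $g$. The function $X^c_a$ depends only on the bit $c_a$.
Those gates of type $U$ have disjoint subtrees, so at most $K-1$ of them are
$u$-active. The others are constant on $\X_u$, which contains every $X^c$.

Thus $g$ has at most $2\cdot2^{K-1}$ different extensions on the elements of $a$. It
therefore holds $(a,uc)$ under $X^c$ for at most $2^K$ letters $c$. Summing over the
players gives the bound. \qed
\end{proof}

\begin{lemma}\label{lem:countmany}
In Setting III with $m=2K$ and $K\geq10$, $n_B\geq(K/2)^d$.
\end{lemma}
\begin{proof}
Let $|u|<d$, and choose $c\in\Lambda$ uniformly at random. By
Lemmas~\ref{lem:next} and~\ref{lem:forced},
\[
\mathbb{E}\,\gamma_{uc}\leq\lambda_u+m2^{-m}\gamma_u .
\]
The minimal elements of $\Gamma_{uc}$ have disjoint subtrees. So at most
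$\lambda_u/K$ of them have $K$ or more minimal elements of $\Gamma_u$ in their
subtree. Lemma~\ref{lem:light} applies to the others, and gives
\[
\mathbb{E}\,\lambda_{uc}\leq\lambda_u/K+m2^{K-m}\gamma_u .
\]
Put $\Phi_u=\lambda_u+\gamma_u/K$. For $K\geq10$ we have
$K2^{-K}+4^{-K}\leq K^{-2}$, and hence
\[
\mathbb{E}\,\Phi_{uc}\leq\frac{2\lambda_u}K+2\,(K2^{-K}+4^{-K})\,\gamma_u
\leq\frac2K\,\Phi_u .
\]
So some letter $c$ satisfies $\Phi_{uc}\leq(2/K)\Phi_u$. After $d$ such choices,
\eqref{eq:ends} gives $1+1/K\leq(2/K)^d\,(1+1/K)\,n_B$. \qed
\end{proof}

The matching upper bound comes from eliminating all substitutions at once.

\begin{lemma}\label{lem:upper}
Every \SRs{} concept of size $n$ and role depth $d$ with $k$ substitutions has an
equivalent \SR{} concept of size at most $n\,(k+2)^{O(d+1)}$.
\end{lemma}
\begin{proof} See the appendix. \qed\end{proof}

We can now prove both theorems.

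\begin{proof}[of Theorems~\ref{th:one} and~\ref{th:many}]
Let $E$ be finitely equivalent to $F_d\theta$, where $\theta$ comes from one of the
settings. Choose $M\geq1$ at least every number in $E$. The interpretations $\I_X$
are finite, so $E$ computes $\val$ by Lemma~\ref{lem:eval}. Theorem~\ref{th:one} now
follows from Lemma~\ref{lem:countone}. The first part of Theorem~\ref{th:many}
follows from Lemma~\ref{lem:countmany}, since $2m^2=8K^2$. The second part is
Lemma~\ref{lem:upper}.

As $d,k\leq n$, the second part gives the bound $2^{O(n\log n)}$. For the converse,
take $K=\max(10,\lceil d^{1/3}\rceil)$. Then $F_d\theta$ has size $O(d)$, even if the
names of individuals are written out in binary, and
$(K/2)^d=2^{\Omega(d\log d)}$. \qed
\end{proof}

\subsection{Updated ABoxes}

In \cite{LLMW06,LLMW11}, an \textbf{update} $\mathcal U$ is a consistent finite set
of possibly negated atomic assertions. It changes an interpretation by making these
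assertions true and leaving everything else as it is. A knowledge base
\textbf{represents} the update of an ABox $\mathcal A$ by $\mathcal U$ if its models
are exactly the results of changing the models of $\mathcal A$. We allow as a
knowledge base any Boolean combination of \SR{} assertions, concept inclusions and
role axioms. This covers the constructor $@_yD$ used there, which is
$\exists U.(o_y\sqcap D)$.

\begin{corollary}\label{cor:abox}
Let $\mathcal U$ be $\{R(i,j)\}$ or $\{\neg R(i,j)\}$. There are ABoxes of size
$O(d)$, made of one \ALC{} assertion and one possibly negated role assertion, whose
update by $\mathcal U$ has no representation of size below $(4/3)^d$. There are also
\ALC{} ABoxes and updates of total size $O(n)$ for which every representation has
size $2^{\Omega(n\log n)}$.
\end{corollary}
\begin{proof}
Take any of the three settings, and let the individual $x$ denote $\pout(1,1)$. Let
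$\mathcal A$ consist of $F_d(x)$ and of the possibly negated role assertions that
$\theta$ makes true. Let $\mathcal U$ consist of the negations of these role
assertions. The only possible model of $\mathcal A$ that $\mathcal U$ changes into
$\I_X$ is $\I_X^\theta$. By Lemma~\ref{lem:eval}, a representation is therefore true
in $\I_X$ exactly when $\val(X)=1$.

Choose $M$ at least every number in the representation, and turn the representation
into a concept. Replace $D(y)$ by $\exists U.(o_y\sqcap D)$ and $D\sqsubseteq D'$ by
$\forall U.(\neg D\sqcup D')$. Role axioms, role assertions and equalities between
individuals have truth values independent of $X$, and are replaced by $\top$ or
$\bot$. The resulting concept computes $\val$ and has the same occurrences of $B$.
Apply Lemma~\ref{lem:countone}, or Lemma~\ref{lem:countmany} with $K$ chosen as
above. \qed
\end{proof}

\subsection{Additional constructors}

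Call a subset of the domain \textbf{closed} if no edge of a role name other than $U$
joins it to its complement. A concept constructor, of any finite arity, is
\textbf{local} if the intersection of its result with a closed set depends only on
the restrictions to that set of the interpretation and of the arguments.

All constructors of \SR{} are local, except the restrictions on $U$. So are
arbitrary Boolean connectives. So are regular role expressions, intersections of
roles, role-value maps and arithmetic constraints on numbers of successors,
provided that they do not mention $U$.

\begin{theorem}\label{th:local}
There is a sequence $\theta$ of eight edge insertions with the following property.
Every concept that is built from local constructors and restrictions on $U$, and is
finitely equivalent to $F_d\theta$, contains $2^{\Omega(\sqrt d)}$ restrictions on
$U$.
\end{theorem}

We use a theorem of Nisan and Wigderson \cite{NW93}, in the formulation recalled in
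\cite[Sect.~1]{MYZ24}. Alice and Bob each have a map from $\{1,\dots,N\}$ to itself.
Starting from $1$, their maps are applied alternately, Alice's first, $\ell$ times
in all. Any deterministic protocol in which Alice speaks first, and which computes
the parity of the last pointer with at most $\ell-1$ messages, exchanges
$\Omega(N-\ell\log N)$ bits. The proof below evaluates a formula in logarithmically
many rounds, which is a classical idea \cite{Brent74}.

\begin{proof}
Take Setting III with $m=2$ and $M=1$, and let $E$ be a concept as in the statement.
It computes $\val$. Let $o$ denote $\pout(1,1)$. The restrictions on $U$ in
$\exists U.(o\sqcap E)$ form a tree, say with $s$ nodes. Give a node the rank
$\lfloor\log_2s'\rfloor$, where $s'$ is the size of its subtree. No child has a larger
rank than its parent, and at most one child has the same rank.

Suppose that Alice knows $X_1$ and Bob knows $X_2$. They evaluate the nodes by
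increasing rank. The elements of each player form a closed set. So, given the truth
values of the children of a node, each of them can count the elements of his or her
player that satisfy its argument. Both can do so for the isolated elements. For
each node of the current rank, they send their counts for both possible values of
its child of the same rank, if there is one. Both can then evaluate all nodes of
that rank from the bottom up. Each player has $2^{O(d)}$ elements. Hence they
compute $\val(X)$ with at most $2\log_2s+2$ messages and $O(sd)$ bits.

Let $\ell=\lfloor\sqrt d\rfloor$ and $N=2^\ell$. Pointer chasing has an obvious
protocol of $\ell^2\leq d$ bits, in which the pointers are announced in turn. Record
each of its steps as a letter, where the silent party contributes the bit $0$. For
$|w|<\ell^2$, let $X_a(w)$ be the next bit of party $a$ after the transcript $w$. For
$|w|=d$, let $X_1(w)$ be the parity of the last pointer recorded in $w$. Let all
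other bits be $0$. Each party can compute its part of $X$ alone, and $\val(X)$ is the
answer to the pointer chasing problem.

Consequently $2\log_2s+2\geq\ell$ or $sd=\Omega(2^\ell-\ell^2)$. In both cases
$s=2^{\Omega(\sqrt d)}$. \qed
\end{proof}

\section{Example}\label{sec:example}

We follow the first step of the path in Setting I, for an oracle with
$X(\epsilon)=1$. Since there is one player, we omit player indices. The substitution
$\sigma=[R:=R+(i,j)]$ adds the edge from $\pin(1)$ to $\pout(1)$. After the insertion,
the subconcepts of $C_1$ behave as follows.
\begin{center}
\begin{tabular}{l|l}
$A\sqcap B$ & true only at $p(\epsilon,1,\zero)$\\
$\exists S.(A\sqcap B)$ & true only at $q(\epsilon,\zero)$ and $\pout(1)$\\
$\exists R.\exists S.(A\sqcap B)$ & true at $\pin(1)$, and on $L_2$ except at $r(\epsilon,\zero)$\\
$\exists S.\exists R.\exists S.(A\sqcap B)$ & true on $L_3$ except at $e(\epsilon,1,\zero)$\\
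$C_1$ & on $L_0$, true exactly at the address $1$
\end{tabular}
\end{center}
Before the insertion, the third concept is false at $\pin(1)$. The fourth is then
false at both $e(\epsilon,0,\zero)$ and $e(\epsilon,1,\zero)$. These have different
addresses, so $C_1$ is false on all of $L_0$ and the position on the path is lost.

The rewriting of \cite{BES14} repairs this with a second copy of the subconcept. Put
$D_h=\exists S.(A\sqcap C_h\sigma)$. By rule 30 of that paper, $C_{h+1}\sigma$ is
equivalent to
\[
\forall T.\exists S.\bigl(\exists R.D_h\;\sqcup\;(o_i\sqcap\exists U.(o_j\sqcap D_h))\bigr).
\]
The first copy carries the address, and the second carries the missing answer of
the oracle. In the terms of Sect.~\ref{sec:size}, the gate of type $T$ is branching.
Unfolding gives a concept for $F_d\sigma$ with $2^d$ occurrences of $B$. By
Theorem~\ref{th:one}, no simplification can bring this number below $(4/3)^d$.

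\section{Conclusion}\label{sec:conclusion}

Explicit substitutions add no expressive power to \SR, but eliminating them costs
size $2^{\Theta(n\log n)}$ in the worst case, and exponential size already for one
edge. Since $F_d$ is an \ALC{} concept, the lower bounds apply to every translation
from a logic containing \ALC{} with substitutions into a fragment of \SR. This
includes the logic $\mathcal{SHOIQ}^\sigma$ suggested in \cite{BES14}.

There are two ways around the bounds. The first is to share subconcepts or to name
them with auxiliary symbols, as in \cite{LLMW11}. The translation of
Lemma~\ref{lem:upper} has polynomial size once subconcepts are shared, so our results
give no lower bound on the complexity of satisfiability. The second is to use a
language in which the modified role can itself be written, as in \cite{ACOS14} or in
two-variable logic. Theorem~\ref{th:local} shows that adding local constructors is
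not enough.

We do not know the best base in Theorem~\ref{th:one}, which for the insertion lies
between $4/3$ and $2$. Nor do we know whether $\sqrt d$ can be replaced by $d$ in
Theorem~\ref{th:local}.

\newpage
\section*{Appendix}

We begin with Lemma~\ref{lem:eval}.

\begin{framed}
In each setting and for every $M$, the concept $F_d\theta$ computes $\val$.
\end{framed}

\begin{proof}
We work in $\I_X^\theta$, where the $R$-edges between ports are those of $H^*$. We
show by induction on $h\leq d$ that, for every $a$, the elements of $L_0^a$ in $C_h$
are those with address $(a,u_h)$. For $h=0$ this is the definition of $B$. Assume it
for $h$, and write $u=u_h$.
\begin{enumerate}
\item $A\sqcap C_h$ consists of the elements $p(a,u,X_a(u),\zero)$.
\item $\exists S.(A\sqcap C_h)$ consists of the elements $q(a,u,\zero)$ and the ports
$\pout(a,X_a(u))$.
\item $\exists R.\exists S.(A\sqcap C_h)$ consists of the ports
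$\pin(a,a',X_{a'}(u))$ and of all of $L_2$ except the elements $r(a,u,\zero)$.
\item An element $e(a,w,c,\alpha)$ fails $\exists S.\exists R.\exists S.(A\sqcap C_h)$
exactly when $w=u$, $\alpha=\zero$ and $1-c_{a'}\neq X_{a'}(u)$ for all $a'$. The last
condition says that $c=X(u)$.
\item An element of $L_0^a$ therefore satisfies $C_{h+1}$ exactly when it has no
$T$-edge to $e(a,u,X(u),\zero)$. For $h<d$, this means that it has the address
$(a,u_{h+1})$.
\end{enumerate}
This completes the induction. Step 2 for $h=d$ shows that $\pout(1,1)$ satisfies
$F_d$ exactly when $X_1(u_d)=1$. \qed
\end{proof}

The next two proofs use the following permutations of the domain. Fix a player $a$
and a word $w\in W$.
\begin{itemize}
\item For $\kappa\in\{*,\dagger\}$, the \textbf{front flip} of $\kappa$ at $(a,w)$
toggles $\alpha_\kappa$ in all elements $p(a,w,b,\alpha)$ and $q(a,w,\alpha)$.
\item For $\kappa\in\Lambda\cup\{*\}$, the \textbf{back flip} of $\kappa$ at $(a,w)$
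toggles $\alpha_\kappa$ in all elements $r(a,w,\alpha)$ and $e(a,w,c,\alpha)$.
\end{itemize}
Flips keep the number of each copy and fix all other elements. They preserve $S$,
the nominals and every set $L_k^a$. They also preserve $A$, except that the front
flip of $\dagger$ maps $A^{\I_X}$ onto $A^{\I_{X'}}$, where $X'$ is $X$ with the bit
$X_a(w)$ toggled.

By \eqref{eq:filter} and the definition of $B$, a flip preserves the extension of a
gate $v$ unless it moves the set of elements, in the layer concerned, that carry an
address held by $v$. By the table of addresses, this can only happen in the
following cases.
\begin{description}
\item[(E1)] It is a front flip at $(a,w)$, and $v$ has type $B$, $T$ or $R^-$ and
holds $(a,w)$.
\item[(E2)] It is a back flip at $(a,w)$, and $v$ has type $R$ and holds $(a,w)$.
\item[(E3)] It is the back flip of a letter $c$ at $(a,w)$, and $v$ has type $T^-$ and
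holds $(a,wc)$.
\end{description}
Outside its children, the argument of a gate uses no role but $S$ and $S^-$. So a
flip that preserves $A$ and the extensions of all children of a gate also preserves
the extension of its argument.

We turn to Lemma~\ref{lem:trace}.

\begin{framed}
Suppose that $g$ holds $(a,w)$ under $X$. Then some descending path, possibly empty,
leads from $g$ to a gate that creates $(a,w)$ under $X$, without ever stepping from a
gate of type $T$ to a child of type $R$. Moreover, for each prefix $u$ of $w$, the
subtree of $g$ contains a gate that creates $(a,u)$ under $X$.
\end{framed}

\begin{proof}
If $g$ has type $B$, then $w=\epsilon$ and $g$ creates $(a,w)$. Otherwise let $D$ be
its argument, let $L_k$ be the layer that it reads, and put $Z=D^{\I_X}\cap L_k^a$.
The set $Z$ is nonempty, and all its elements have the address $(a,w)$.

In each case below we name a flip that preserves $A$ and maps the elements of $Z$ to
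elements of $L_k^a$ without an address. This flip does not preserve $D^{\I_X}$, so one
of (E1)--(E3) applies to a child of $g$.
\begin{enumerate}
\item If $g$ has type $R$ or $T^-$, use the front flip of $*$ at $(a,w)$. By (E1), some
child holds $(a,w)$.
\item If $g$ has type $R^-$, use the back flip of $*$ at $(a,w)$. By (E2), some child
holds $(a,w)$.
\item If $g$ has type $T$, then $Z\subseteq L_3$, so $w=w'c$ for a letter $c$. Use the
back flip of $c$ at $(a,w')$. In case (E2), a child of type $R$ holds $(a,w')$, and so
$g$ creates $(a,w)$. In case (E3), a child of type $T^-$ holds $(a,w)$.
\end{enumerate}
Thus a gate that holds $(a,w)$ without creating it has a child that holds $(a,w)$. If
the gate has type $T$, this child can be taken of type $T^-$. Descending in this way
gives the required path.

A gate that creates $(a,w'c)$ has a child that holds $(a,w')$. The second assertion
follows by induction on the length of $w$. \qed
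\end{proof}

Next comes Lemma~\ref{lem:inactive}.

\begin{framed}
A gate that is not $u$-active has the same extension under all $X\in\X_u$.
\end{framed}

\begin{proof}
Any two oracles of $\X_u$ are joined, within $\X_u$, by changes of single bits. So let
$X,X'\in\X_u$ differ only in the bit $X_a(w)$, where $u$ is a prefix of $w$. We show, by
induction on its height, that a gate $g$ that is not $u$-active has the same extension
under $X$ and $X'$. This is clear for type $B$. Otherwise let $D$ be the argument of
$g$.

The children of $g$ are not $u$-active, so each has the same extension under $X$ and
$X'$. None of them holds $(a,w)$ under $X$, since Lemma~\ref{lem:trace} would make it
$u$-active. Hence both front flips at $(a,w)$ preserve the extensions of the children.
It follows that $D^{\I_X}$ is invariant under the front flip of $*$, and that the front
flip $\pi$ of $\dagger$ maps $D^{\I_X}$ onto $D^{\I_{X'}}$. In particular, the two
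extensions of $D$ have the same cardinality, and agree on all elements fixed by $\pi$.
These include the ports, $L_2$, $L_3$ and the elements of the other players.

This settles the types $U$, $T$ and $R^-$. For the types $R$ and $T^-$, it remains to
compare the two extensions of $g$ on the part of the written layer that belongs to
$a$. Let $Y$ be the set of elements of the read layer that $\pi$ moves.
\begin{itemize}
\item If $D^{\I_X}$ does not meet $Y$, then neither does $D^{\I_{X'}}$. The two sets then
agree on the whole read layer.
\item If $D^{\I_X}$ meets $Y$, then by invariance it contains an element of $Y$ with
$\alpha_*=1$. The image of this element under $\pi$ lies in $D^{\I_{X'}}$ and also has
$\alpha_*=1$. Neither has an address. By \eqref{eq:filter}, under both oracles $g$ is
true on all elements of $a$ in the written layer.
\end{itemize}
In both cases the extensions of $g$ agree. \qed
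\end{proof}

Last, we prove Lemma~\ref{lem:upper}. Counting named and unnamed successors
separately follows \cite{LLMW06,LLMW11}. We use short threshold formulas to keep the
cost of each quantifier polynomial in $k$.

\begin{framed}
Every \SRs{} concept of size $n$ and role depth $d$ with $k$ substitutions has an
equivalent \SR{} concept of size at most $n\,(k+2)^{O(d+1)}$.
\end{framed}

\begin{proof}
For a sequence $\theta$ of at most $k$ substitutions, listed in the order in which
they are performed, we define a \SR{} concept $\tr(D,\theta)$ with
$\tr(D,\theta)^\I=D^{\I^\theta}$ for all $\I$. The lemma is the case of the empty
sequence.

The translation leaves $\bot$ and nominals unchanged and commutes with Boolean
connectives. We put $\tr(D\sigma,\theta)=\tr(D,\theta\sigma)$.

For a concept name $A$, start from $G=A$ and go through $\theta$. Replace $G$ by
$G\sqcup o_i$ when $i$ is inserted into $A$, and by $G\sqcap\neg o_i$ when it is
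deleted. Treat $\exists\rho.\mathit{Self}$ in the same way, using $o_i\sqcap o_j$ in
place of $o_i$ when $(i,j)$ is inserted into or deleted from $\rho$. Here and below, a
change of $(i,j)$ in $R$ counts as a change of $(j,i)$ in $R^-$. These concepts have
size $O(k+1)$.

Up to negation, the remaining case is $(\geq t\;\rho\;D)$. Put $D'=\tr(D,\theta)$, and
let $o_1,\dots,o_l$, with $l\leq2k$, be the nominals of the individuals in $\theta$.

For each $h\leq l$ we build a concept $J_h$. Start from $J_h=\exists\rho.o_h$ and go
through $\theta$. When $(i,j)$ is inserted into $\rho$, replace $J_h$ by $J_h\sqcup V$,
where $V=o_i\sqcap\exists U.(o_j\sqcap o_h)$. When $(i,j)$ is deleted, replace $J_h$ by
$J_h\sqcap\neg V$. The final $J_h$ has size $O(k+1)$. It is true in $\I$ at exactly the
elements that have a $\rho$-edge to $o_h$ in $\I^\theta$. Define
\begin{align*}
G_h&=J_h\sqcap\exists U.(o_h\sqcap\neg o_1\sqcap\dots\sqcap\neg o_{h-1}\sqcap D'),\\
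D''&=D'\sqcap\neg o_1\sqcap\dots\sqcap\neg o_l .
\end{align*}
At any element, the number of true concepts $G_h$ is the number of its
$\rho$-successors in $\I^\theta$ that satisfy $D$ and are named in $\theta$. This is so
even if several nominals denote the same element. Edges to the other elements are
not changed by $\theta$. We may therefore put
\[
\tr((\geq t\;\rho\;D),\theta)=\bigsqcup_{s=0}^{\min(t,l)}
\bigl(\mathit{Th}_s(G_1,\dots,G_l)\sqcap(\geq t-s\;\rho\;D'')\bigr),
\]
where $\mathit{Th}_s$ is a Boolean formula saying that at least $s$ of its arguments
are true. We write $\top$ for a restriction with number $0$ and $\exists$ for one with
number $1$. Thus no number restriction on a non-simple role is introduced.

The majority function has formulas of polynomial size \cite{Val84}. By fixing some
inputs, so does every threshold function. Hence a quantifier multiplies the size by
at most $(k+2)^{O(1)}$, while sizes add up at Boolean connectives. The bound follows
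by induction on the concept. \qed
\end{proof}

\end{document}
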